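\documentclass[letterpaper,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}[1]{E[{#1}]}
\newcommand{\dc}{{d_{\tt{c}}}}
\newcommand{\dv}{{d_{\tt{v}}}}
\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}

\title{Concentration without Martingales for\\ LDPC Decoders with Missing Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wires in a message-passing decoder may be absent permanently or transiently. Chang, Chatterjee, and Varshney showed that when wires fail independently, the fraction of incorrect messages after a fixed number of iterations is still exponentially concentrated around its ensemble average and around the value given by density evolution. We give a short proof of this result in its original setting: regular or irregular LDPC ensembles of bounded degree, a memoryless channel, and the all-one codeword. The proof inspects randomly chosen edges one after another and bounds the probability that all of them are incorrect. It needs only a union bound and Markov's inequality, and uses no martingale, edge switching, or bounded difference estimate. A single lemma yields both concentration and convergence to the cycle-free case, for both kinds of failure.
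\end{abstract}

\begin{IEEEkeywords}
Concentration, decoding, density evolution, message passing, moment method
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{D}{ensity} evolution predicts the performance of a low-density parity-check (LDPC) decoder by running it on a tree. An actual decoder runs on one graph with cycles, sees one realization of the channel noise, and may have its own pattern of broken wires. A concentration theorem is what connects the prediction to the device. For fault-free decoders, such theorems are due to Luby \emph{et al.}\ \cite{LubyMSS2001} and to Richardson and Urbanke \cite{RichardsonU2001}, and Varshney extended them to noisy decoders \cite{Varshney2011}. Chang, Chatterjee, and Varshney treated permanently and transiently missing connections \cite[Thms.~1--3]{ChangCV2017}, and their analysis of particular decoders rests on that result.

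The established proof has two parts. The first shows that the neighborhood of a random edge is probably a tree, which locates the mean. The second controls deviations from the mean. It builds a Doob martingale by exposing the graph and the noise, compares conditional ensembles by switching pairs of edges, bounds the number of messages that a switch or a change of noise can affect, and applies the Hoeffding--Azuma inequality. In \cite{ChangCV2017} there is one martingale for each kind of failure. Raginsky and Sason refine the constants of this method \cite[Sec.~2.5.5]{RaginskyS2014}, and the same two parts appear in recent work \cite{AghazadehP2026}. The most economical version we know is stated for local properties of random graphs by Bollob\'as and Riordan \cite[Sec.~2]{BollobasR2015}; see also \cite[Thm.~2.19]{Wormald1999}. For bounded degrees it consists of a coupling with a tree, a switching martingale with Azuma's inequality, and a Lipschitz estimate \cite[Lems.~4, 8, and 9]{BollobasR2015}.

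Here we show that the second part can be dropped. The estimate behind the first part remains useful after a small constant fraction of the graph has been revealed. So if edges are inspected at random, each new one is incorrect with roughly the cycle-free probability, whatever the earlier inspections found. The probability that $k$ inspected edges are all incorrect is exactly the $k$th moment of the fraction of incorrect edges. Markov's inequality, with $k$ proportional to the blocklength, then gives the exponential bound.

Both ingredients have precedents. Coupling explorations from several random roots with independent trees is standard; see for example \cite[App.~A.3]{Kurauskas2015}. Bollob\'as and Riordan note that two roots give convergence in probability, and turn to Azuma's inequality to get more \cite[Sec.~2]{BollobasR2015}. Our moment calculation is the one H\k{a}z{\l}a and Holenstein use to prove the Chernoff bound \cite[Thms.~2.1 and 3.2]{HazlaH2015}, which builds on \cite{ImpagliazzoK2010,JansonOR2004} and is related to \cite{SchmidtSS1995}. Our contribution is to join the two by running the coupling from linearly many roots. To our knowledge, the concentration theorem has not been proved this way before. No result from these papers is assumed below.

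Sec.~\ref{sec:bg} fixes the model. Sec.~\ref{sec:perf} proves the lemma and the three theorems, and then records two by-products. Sec.~\ref{sec:clus} concludes.

\section{Background}
\label{sec:bg}
This section restates the model of \cite{ChangCV2017} in a form that covers regular and irregular codes, and both kinds of missing connection, at once.

\subsection{Code Ensemble and Channel}
There are $n$ variable nodes with prescribed positive degrees at most $\dv$, and check nodes with prescribed positive degrees at most $\dc$. A node of degree $i$ owns $i$ numbered \emph{sockets}, and each side has $m\ge n$ sockets in total. The Tanner graph is formed by a uniformly random perfect matching between the two sides, with parallel edges allowed, as in \cite{RichardsonU2001}. We name each edge by its variable socket.

In the $(\dv,\dc)$-regular ensemble, $m=n\dv$. In an irregular ensemble, $\lambda_i$ and $\rho_i$ are the fractions of variable and check sockets owned by nodes of degree $i$.

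The channel is memoryless. As in \cite{ChangCV2017}, all statements concern the all-one codeword, so the channel outputs are independent and identically distributed.\footnote{Symmetry of the channel and decoder is the usual justification for this convention. Our proofs make no other use of symmetry.}

\subsection{Decoder with Missing Connections}
Fix the number of iterations $\ell$. An iteration has two rounds: variable nodes send messages along their edges, and then check nodes reply. The message alphabet and the update rules are arbitrary, except that nodes of the same kind and degree follow the same rules.

A missing connection replaces the message on it by the erasure symbol ``?''. In the \emph{permanent} model, each edge is independently missing throughout with probability $\al$. In the \emph{transient} model, this choice is made independently at each iteration. In both cases we keep the edge in the graph and record its failures at its variable socket. The \emph{mark} of a variable node consists of its channel output and the failure records of its sockets. Thus the marks are independent of one another and of the matching, and the law of a mark depends only on the degree of its node. The three theorems use nothing else about the channel or the failures.

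The \emph{value} held on edge $s$ after $\ell$ iterations is the message that its variable node then computes for $s$.\footnote{The proofs of the three theorems are unchanged if the value is instead the last message received on $s$, or the bit decision of the variable node.} It is \emph{incorrect} if it lies in a prescribed set, such as $\{-1,?\}$. Let $Z$ count the edges that hold incorrect values.

\subsection{Neighborhoods and Trees}
The \emph{neighborhood} of $s$ is the subgraph on the nodes within distance $2\ell$ of the owner of $s$, together with its socket numbers and marks, and with $s$ distinguished. Information crosses one edge per round, so the neighborhood of $s$ determines the value on $s$.

Its cycle-free counterpart is the following random tree $T$. A \emph{draw} from one side is an independent uniform choice among all $m$ sockets of that side. Draw a variable socket, and take a copy of its owner as the root, with the drawn socket distinguished. Then visit, in breadth-first order, each unattached socket of a node at depth less than $2\ell$. Draw from the opposite side, make a \emph{new copy} of the owner of the drawn socket, and join the two sockets. Each variable copy gets an independent mark.

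Let $q$ be the probability that the distinguished edge of $T$ holds an incorrect value. For a regular ensemble, $T$ is the cycle-free neighborhood of depth $2\ell$, so this is the $q$ of \cite{ChangCV2017}. In general, a draw finds degree $i$ with probability $\lambda_i$ or $\rho_i$, so $T$ is the usual tree of density evolution.

Finally, put
\[
N=2(\dv\dc)^{\ell},\qquad K=\max(\dv,\dc)\,N^2,\qquad \dl=K/m .
\]
Every node of a neighborhood, or of $T$, is the end of a walk of length $2\ell$ or $2\ell-1$ from the root. Hence each of these graphs has at most $N$ nodes.

\section{Performance Analysis by Sampling}
\label{sec:perf}
All results in this section refer to the model of Sec.~\ref{sec:bg}. The lemma and the theorems hold for permanent and transient failures alike, with constants that do not depend on $\al$, the channel, or the update rules.

\subsection{Inspecting Random Edges}
Choose edges $s_1,s_2,\ldots$ uniformly with replacement, independently of the graph and the marks. Let $I_j$ be the indicator that $s_j$ holds an incorrect value.

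\begin{lemma}
\label{lem:sample}
For every $j\ge1$ and every event $A$ of positive probability determined by $I_1,\ldots,I_{j-1}$,
\[
\big|\Pr[I_j=1\mid A]-q\big|\le j\dl .
\]
\end{lemma}
\begin{IEEEproof}
Reveal $s_1$ and its neighborhood, then $s_2$ and its neighborhood, and so on, each in breadth-first order. Call a node \emph{seen} once it has been reached, and reveal its mark at that moment. Call a socket \emph{free} while its partner is unrevealed; every socket of an unseen node is free. Given all that has been revealed at any stage, the free sockets are matched uniformly, and the marks of unseen nodes keep their independent laws. We may therefore generate the partner of a free socket by drawing from the opposite side until a free socket comes up.

Condition on the first $j-1$ explorations, which determine whether $A$ occurs. Grow the neighborhood of $s_j$ and the tree $T$ together, using the same draws (the first of which is $s_j$) and the same new marks. Do this until a draw lands on a seen node, which we call a \emph{collision}. From that draw on, complete each of the two by its own rule. Then $T$ has its usual law, whatever the earlier explorations found.

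Before a collision, every draw lands on an unseen node. The drawn socket is then free, so both constructions accept it, and both gain the same marked node with all its other sockets unattached. Hence, if there is no collision, the neighborhood of $s_j$ is a copy of $T$, and the two hold the same value.

There are at most $N$ shared draws, since each creates a node of $T$. At each of them, at most $jN$ nodes have been seen, and these own at most $jN\max(\dv,\dc)$ sockets. By the union bound, a collision has probability at most
\[
N\cdot\frac{jN\max(\dv,\dc)}{m}=j\dl .
\]
So the conditional probability that $I_j=1$ is within $j\dl$ of $q$. Averaging over the explorations in $A$ completes the proof.
\end{IEEEproof}

\subsection{Concentration around Ensemble Average}
With $m=n\dv$, the next statement is \cite[Thm.~1]{ChangCV2017}.

\begin{thm}[Concentration around the Mean]
\label{thm:conc}
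Let $\bt=1/(48K)$, which depends only on $\dv$, $\dc$, and $\ell$. For every blocklength $n$ and every $\ep>0$,
\[
\Pr\big[|Z-\E{Z}|>m\ep/2\big]\le 2e^{-\bt\ep^2 n}.
\]
\end{thm}
\begin{IEEEproof}
Write $X=Z/m$ and $\mu=\E{X}=\Pr[I_1=1]$. Fix $t>0$ and let $k=\lceil t/(6\dl)\rceil$. Lem.~\ref{lem:sample} with $j=1$ gives $q\le\mu+\dl$. For $2\le j\le k$, it therefore gives
\[
\Pr[I_j=1\mid I_1=\cdots=I_{j-1}=1]\le\mu+(j+1)\dl\le\mu+\tfrac t2
\]
whenever the conditioning event has positive probability, because $j+1\le3(j-1)\le 3(k-1)\le t/(2\dl)$.

Given the graph and the marks, the $I_j$ are independent, and each equals $1$ with probability $X$. Hence
\[
\E{X^k}=\Pr[I_1=\cdots=I_k=1]\le(\mu+t/2)^k .
\]
By Markov's inequality, $1-x\le e^{-x}$, and $k\ge t/(6\dl)$,
\begin{align}
\Pr[X\ge\mu+t]&\le\left(1-\frac{t}{2(\mu+t)}\right)^{k}\nonumber\\
&\le\exp\left(-\frac{t^2}{12\dl(\mu+t)}\right).\label{eq:tail}
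\end{align}
The event on the left is empty unless $\mu+t\le1$, so its probability is always at most $e^{-t^2/(12\dl)}$.

Exchanging the roles of correct and incorrect values replaces $X$ by $1-X$, and gives the same bound $e^{-t^2/(12\dl)}$ for $\Pr[X\le\mu-t]$. Now take $t=\ep/2$ and use $\dl\le K/n$.
\end{IEEEproof}

\subsection{Cycle-Free Case}
No further estimate is needed to replace the mean by $q$. With $m=n\dv$, the next two statements give \cite[Thms.~2 and 3]{ChangCV2017}, with $K$ as the constant $\gamma$ there.

\begin{thm}[Convergence of the Mean]
\label{thm:tree}
For every $n$, we have $|\E{Z}-mq|\le K$. In particular, if $\ep>0$ and $n>2K/\ep$, then
\[
|\E{Z}-mq|<m\ep/2 .
\]
\end{thm}
\begin{IEEEproof}
Multiply the case $j=1$ of Lem.~\ref{lem:sample} by $m$. For the second claim, note that $K<n\ep/2\le m\ep/2$.
\end{IEEEproof}

\begin{thm}[Concentration around the Tree Value]
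\label{thm:treeconc}
If $\ep>0$ and $n>2K/\ep$, then
\[
\Pr\big[|Z-mq|>m\ep\big]\le2e^{-\bt\ep^2n}.
\]
\end{thm}
\begin{IEEEproof}
By Thm.~\ref{thm:tree}, this event implies $|Z-\E{Z}|>m\ep/2$. Apply Thm.~\ref{thm:conc}.
\end{IEEEproof}

\subsection{Density Evolution and Reliability}
We close with two by-products. Call a decoder \emph{extrinsic} if each outgoing message is computed only from the messages received on the node's other edges in the preceding round and, at a variable node, from the channel output. The peeling and Gallager decoders of \cite{ChangCV2017} are of this kind. For such decoders we recover the asymptotic equivalence of the two failure models \cite[Thm.~4]{ChangCV2017}.

\begin{cor}
For an extrinsic decoder and a given $\al$, the value of $q$ is the same in the permanent and transient models. The two values of $\E{Z}/m$ differ by at most $2K/m$.
\end{cor}
\begin{IEEEproof}
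The value on the distinguished edge of $T$ depends on at most one transmission over each edge, made in a round fixed by the depth of that edge. In either model, these transmissions are erased independently with probability $\al$. So $q$ is the same, and Thm.~\ref{thm:tree} gives the second claim.
\end{IEEEproof}

Decoders with missing connections are judged in \cite{ChangCV2017} against a small target error rate $\eta$. Thm.~\ref{thm:conc} bounds a deviation of order $\eta$ with an exponent of order $\eta^2n$. Its proof gives an exponent of order $\eta n$ when $q$ is safely below the target.

\begin{cor}
In either failure model, if $q+K/m\le\eta/2$, then
\[
\Pr[Z\ge\eta m]\le e^{-\bt\eta n}.
\]
\end{cor}
\begin{IEEEproof}
By Thm.~\ref{thm:tree}, $\mu\le\eta/2$. Use \eqref{eq:tail} with $t=\eta-\mu\ge\eta/2$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:clus}
For bounded degrees and a fixed number of iterations, the union bound that makes a neighborhood tree-like also makes decoder performance exponentially concentrated. Missing connections enter the argument only through independent marks, so permanent and transient failures need no separate treatment. Taking $\al=0$ gives the fault-free theorem of \cite{RichardsonU2001}.

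We have not optimized $\bt$, and we do not claim that it improves on the constants in \cite{RaginskyS2014}. As in the martingale proofs, it decays exponentially with $\ell$. Failures that are correlated across a whole chip fall outside the model, and would need a different version of Lem.~\ref{lem:sample}.

\begin{thebibliography}{13}

\bibitem{LubyMSS2001}
M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, ``Improved low-density parity-check codes using irregular graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~585--598, 2001.

\bibitem{RichardsonU2001}
T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~599--618, 2001.

\bibitem{Varshney2011}
L.~R. Varshney, ``Performance of LDPC codes under faulty iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, pp.~4427--4444, 2011.

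\bibitem{ChangCV2017}
L.~Chang, A.~Chatterjee, and L.~R. Varshney, ``Performance of LDPC decoders with missing connections,'' arXiv:1605.00317, 2016.

\bibitem{RaginskyS2014}
M.~Raginsky and I.~Sason, \emph{Concentration of Measure Inequalities in Information Theory, Communications and Coding}, 2nd ed., arXiv:1212.4663.

\bibitem{AghazadehP2026}
E.~Aghazadeh and H.~Pishro-Nik, ``On the reliability of networks of AI agents: Density evolution, stopping sets, and architecture optimization,'' arXiv:2606.18121, 2026.

\bibitem{BollobasR2015}
B.~Bollob\'as and O.~Riordan, ``An old approach to the giant component problem,'' \emph{J. Combin. Theory Ser. B}, vol.~113, pp.~236--260, 2015. Numbering follows arXiv:1209.3691.

\bibitem{Wormald1999}
N.~C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics, 1999}. Cambridge Univ. Press, 1999, pp.~239--298.

\bibitem{Kurauskas2015}
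V.~Kurauskas, ``On local weak limit and subgraph counts for sparse random graphs,'' arXiv:1504.08103, 2015.

\bibitem{HazlaH2015}
J.~H\k{a}z{\l}a and T.~Holenstein, ``Upper tail estimates with combinatorial proofs,'' in \emph{Proc. STACS}, 2015. Numbering follows arXiv:1405.2349.

\bibitem{ImpagliazzoK2010}
R.~Impagliazzo and V.~Kabanets, ``Constructive proofs of concentration bounds,'' in \emph{Proc. APPROX-RANDOM}, 2010, pp.~617--631.

\bibitem{JansonOR2004}
S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski, ``Upper tails for subgraph counts in random graphs,'' \emph{Israel J. Math.}, vol.~142, pp.~61--92, 2004.

\bibitem{SchmidtSS1995}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol.~8, no.~2, pp.~223--250, 1995.

\end{thebibliography}

\end{document}
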